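# Variance-Reduced Cubic Regularization with Optimal Dependence on Component Overlap

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a variance-reduced cubic regularized Newton method for non-convex finite sums whose components have Lipschitz Hessians. Each component is non-quadratic only along some subspace, and the method samples it according to how far the iterates travel in that subspace. If the subspaces have overlap $\omega\in[1,n]$, the method finds an $(\epsilon,\sqrt\epsilon)$-approximate local minimum with $\widetilde O(n+n^{1/4}\omega^{1/2}/\epsilon^{3/2})$ second-order oracle calls. This improves the $n^{4/5}$ rate of SVR Cubic for every $\omega$, and improves the worst-case optimal $n^{3/4}$ rate by a factor of $\sqrt{n/\omega}$. More generally, for every arrangement of subspaces and every list of Lipschitz constants, one convex program determines the high-dimensional oracle complexity up to logarithmic factors. Unknown sparsity patterns and constants can be learned at an additive cost independent of $\epsilon$.

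## 1 Introduction

Consider the problem

$$\min_{x\in\mathbb R^d}F(x)=\frac1n\sum_{i=1}^nf_i(x),\tag{1.1}$$

in which each $f_i$ is possibly non-convex and has a $\rho$-Lipschitz Hessian. Given a Lipschitz constant $M$ of $\nabla^2F$, such as $M=\rho$, the goal is an $(\epsilon,\sqrt{M\epsilon})$-approximate local minimum:

$$\|\nabla F(x)\|\le\epsilon,\qquad\lambda_{\min}(\nabla^2F(x))\ge-\sqrt{M\epsilon}.\tag{1.2}$$

Let $\Delta$ bound the initial optimality gap, and write $T=\sqrt\rho\,\Delta/\epsilon^{3/2}$. The method of Nesterov and Polyak (2006) reaches (1.2) after solving $O(T)$ subproblems

$$\min_h\ \langle v,h\rangle+\frac12\langle Uh,h\rangle+\frac M6\|h\|^3,\tag{1.3}$$

where $v$ and $U$ are the full gradient and Hessian. This takes $O(nT)$ second-order oracle (SO) calls and $O(T)$ cubic subproblem oracle (CSO) calls.

Zhou, Xu and Gu (2018) lowered the SO count to $\widetilde O(n+n^{4/5}T)$ with their SVR Cubic algorithm. Later work reached the exponent $3/4$, and Wu et al. (2026) proved that this exponent is optimal in the worst case.

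In those hard instances, all components are non-quadratic in the same directions. Many objectives are different. A loss $\ell_i(a_i^\top x)$ varies in one direction only, and all three test problems of Zhou, Xu and Gu are built from such losses. In a partially separable problem, each variable may occur in only a few terms. This suggests the following question:

*How far below $n^{3/4}$ does the oracle complexity fall when the components are non-quadratic in different directions?*

Let $P_i$ be the orthogonal projector onto a subspace that contains the range of every difference $\nabla^2f_i(x)-\nabla^2f_i(y)$. We say that the *overlap* is at most $\omega\in[1,n]$ if $\sum_iP_i\preceq\omega I$. For coordinate subspaces, this means that each variable belongs to at most $\omega$ of them. Our contributions are as follows.

- Given the subspaces, our algorithm uses $\widetilde O(n+n^{1/4}\omega^{1/2}T)$ SO calls and $O(1+\sqrt{\omega/n}\,T)$ CSO calls. The choice $P_i=I$ is always allowed, so the result covers every instance of Zhou, Xu and Gu.
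- For arbitrary subspaces and unequal Lipschitz constants, the SO count is $\widetilde O(n+\sqrt{\mathcal R}\,\Delta/\epsilon^{3/2})$, where $\mathcal R$ is given by a convex program. We prove a lower bound that matches it, up to logarithms, for *every* such arrangement in high dimension.
- If the sparsity pattern and the constants are not supplied, the algorithm learns them. The additional cost does not depend on $\epsilon$ or $\Delta$.

**Notation.** We write $[n]=\{1,\dots,n\}$ and $\ell=\log(2d)$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for linear maps. The symbols $O$ and $\Omega$ hide absolute constants, and $\widetilde O$ also hides logarithms. We set $g_i=f_i/n$, so that $F=\sum_ig_i$.

## 2 Related Work

The closest results concern variance reduction for second-order methods. After SVR Cubic, Shen et al. (2019) obtained the exponent $3/4$ with a trust-region method. They combined recursive gradient estimation (Nguyen et al., 2017; Fang et al., 2018) with a Hessian correction. Zhou and Gu (2022) gave dimension-free bounds of this kind at all orders.

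Wu et al. (2026) proved that finding a first-order stationary point has complexity $\Theta(n+n^{3/4}T)$. Their upper bound needs only a mean-squared Lipschitz constant, which is at most $\rho\sqrt{\omega/n}$ under overlap $\omega$. It therefore gives $O(n+n^{1/2}\omega^{1/4}T)$, the best earlier bound we know for our setting. We improve its leading term by $(n/\omega)^{1/4}$ and also control the curvature. Pasechnyuk-Vilensky et al. (2025) and Q. Zhou (2026) additionally assume Lipschitz gradients, which we do not.

A second line of work concerns lower bounds. Building on Carmon et al. (2020), Emmenegger et al. (2022) proved $\Omega(n^{1/4}T)$ using components on orthogonal subspaces. Our result shows that this rate is optimal for such components. The lower bound of Wu et al. extends a construction of Peng et al. (2026).

Finally, structure in individual terms has long been exploited. Partial separability goes back to Griewank and Toint (1982), and overlap parameters appear in Niu et al. (2011). Related algorithmic ideas include lazy updates of individual gradients (Chen et al., 2018), non-uniform independent sampling (Horváth and Richtárik, 2019), and sampling component models according to their error bounds (Menickelly and Wild, 2024).

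We borrow the Hessian-corrected recursion and bounded steps from Shen et al., and the verification of whole epochs from Wu et al. Our lower bound uses a gated chain and a hidden quadratic, as Wu et al. do. The new ingredients are the convex program, the sampling rule derived from it, and an embedding of one hard chain into arbitrary subspaces using the dual solution.

Table 1: SO complexity under overlap $\omega$, with $T=\sqrt\rho\,\Delta/\epsilon^{3/2}\ge1$.

| Result | SO calls | Target |
|---|---|---|
| Nesterov and Polyak (2006) | $O(nT)$ | local minimum |
| Zhou, Xu and Gu (2018) | $\widetilde O(n+n^{4/5}T)$ | local minimum |
| Shen et al. (2019) | $\widetilde O(n+n^{3/4}T)$ | local minimum |
| Wu et al. (2026) | $O(n+n^{1/2}\omega^{1/4}T)$ | stationary point |
| **Corollary 4.6** | $\widetilde O(n+n^{1/4}\omega^{1/2}T)$ | local minimum |
| **Theorem 4.8** | $\Omega(n+n^{1/4}\omega^{1/2}T)$ | stationary point |

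## 3 The Proposed Algorithm

A *profile* is a list $(\rho_i,V_i)_{i\in[n]}$ of positive numbers and subspaces of $\mathbb R^d$. It is *valid* if, for each $i$, the Hessian $\nabla^2f_i$ is $\rho_i$-Lipschitz and every difference $\nabla^2f_i(x)-\nabla^2f_i(y)$ has range in $V_i$. Let $P_i$ be the orthogonal projector onto $V_i$, and let $w_i=\rho_i/n$.

Weights $\lambda\in(0,1]^n$ are *admissible* if $\sum_i\lambda_iP_i\preceq I$. Define

$$\kappa_i=\frac{w_i}{\lambda_i},\qquad\mathcal R_\lambda=\Big(\sum_i\kappa_i^{2/3}\Big)^{3/2},\qquad\mathcal R=\min_{\lambda\text{ admissible}}\mathcal R_\lambda.\tag{3.1}$$

The minimization is convex and requires no oracle calls. Given admissible weights, set

$$R=\max\{\mathcal R_\lambda,M\},\quad p_i=\Big(\frac{\kappa_i}R\Big)^{2/3},\quad r=\frac12\sqrt{\frac\epsilon M},\quad\sigma=\frac\epsilon{3072},\quad b=r\sqrt{\frac R\sigma},$$

$$m_i=\Big\lceil\frac1{bp_i}\Big\rceil,\qquad K=\Big\lceil\min\Big\{\frac nb,\frac\Delta{r\epsilon}\Big\}\Big\rceil.\tag{3.2}$$

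Then $\sum_ip_i\le1$, $b=\sqrt{768R/M}\ge1$ and $K\le n$.

An epoch produces points $x_0,\dots,x_K$. Component $i$ is refreshed every $m_i$ steps, so its latest refresh at time $t$ was at $\tau_i(t)=m_i\lfloor t/m_i\rfloor$. We record the movement that it sees:

$$\delta_{i,t}=\|P_i(x_t-x_{t-1})\|,\qquad D_{i,t}=\sum_{s=\tau_i(t)+1}^t\delta_{i,s},$$

with $\delta_{i,0}=0$. Its gradient and Hessian residuals are

$$\xi_{i,t}=\nabla g_i(x_t)-\nabla g_i(x_{t-1})-\nabla^2g_i(x_{\tau_i(t)})(x_t-x_{t-1}),$$

$$X_{i,t}=\nabla^2g_i(x_t)-\nabla^2g_i(x_{\tau_i(t)}).$$

At refresh times we set $\xi_{i,t}=0$. Let $z_{i,t}=\kappa_iD_{i,t}r/\sigma$, and define

$$q_{i,t}=\min\Big\{1,\frac{w_iD_{i,t}\delta_{i,t}}{\sigma\sqrt{p_i}}\Big\},\qquad q'_{i,t}=\mathbf 1\{z_{i,t}>1\}\min\{1,\ell\lambda_iz_{i,t}^2\}.\tag{3.3}$$

Given the past, draw independent Bernoulli variables $c_{i,t}$ and $c'_{i,t}$ with these means. With the convention $0/0=0$, the estimators are

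$$v_t=\sum_iv_{i,t},\qquad v_{i,t}=\begin{cases}\nabla g_i(x_t)&\text{if }m_i\mid t,\\ v_{i,t-1}+\nabla^2g_i(x_{\tau_i(t)})(x_t-x_{t-1})+\dfrac{c_{i,t}}{q_{i,t}}\xi_{i,t}&\text{otherwise,}\end{cases}\tag{3.4}$$

$$U_t=\sum_i\Big(\nabla^2g_i(x_{\tau_i(t)})+\frac{c'_{i,t}}{q'_{i,t}}X_{i,t}\Big).\tag{3.5}$$

Refreshed Hessians are stored. The estimators therefore query a component only when it is refreshed or one of its coins equals one.

**Algorithm 1** Profile-based variance-reduced cubic regularization

**Input:** a profile, admissible $\lambda$, positive numbers $M,\Delta,\epsilon$, and a starting point $\bar x$.

Repeat the following epoch.

1. Set $x_0=\bar x$ and compute the parameters (3.2).
2. For $t=0,\dots,K-1$: form $v_t$ and $U_t$, let $h_t$ solve (1.3) with these estimates, and set $x_{t+1}=x_t+\min\{1,r/\|h_t\|\}\,h_t$.
3. Draw $t^*$ uniformly from $\{0,\dots,K-1\}$.
4. Query all components at $x_{t^*+1}$. If this point satisfies (1.2), **return** it.
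5. Query all components at $x_K$. If $F(x_K)<F(\bar x)$, set $\bar x=x_K$.

Two features of the design matter. First, the probabilities (3.3) are bounded by quadratic expressions in the projected steps, so admissibility controls the cost along every trajectory. Second, the refresh times are fixed in advance. The errors still present at a given time are then orthogonal, even though the sampling is adaptive.

## 4 Main Theory

We use the same smoothness assumption as Zhou, Xu and Gu (2018).

**Assumption 4.1** (Hessian Lipschitz)**.** Every $f_i$ is twice differentiable, and $\|\nabla^2f_i(x)-\nabla^2f_i(y)\|\le\rho\|x-y\|$ for all $x,y$.

Thus the profile $(\rho,\mathbb R^d)_{i\in[n]}$ is always valid. Finer profiles give more information.

**Lemma 4.2.** Let the profile be valid, and let $\phi_i$ be $f_i$ minus its second-order Taylor polynomial at $0$. Then $\phi_i(x)=\phi_i(P_ix)$, and

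$$\|\nabla^2f_i(x)-\nabla^2f_i(y)\|\le\rho_i\|P_i(x-y)\|.$$

Moreover, $\nabla^2F$ is Lipschitz with constant $M_0=\|\sum_iw_iP_i\|$, and $M_0\le\min\{\max_i\rho_i,\mathcal R\}$.

**Definition 4.3** (Oracles and gap)**.** An SO call at $(i,x)$ returns $f_i(x)$, $\nabla f_i(x)$ and $\nabla^2f_i(x)$. A CSO call returns a global minimizer of (1.3). The number $\Delta$ is an upper bound on $F(\bar x)-\inf F$ at the starting point.

Our main convergence result is the following.

**Theorem 4.4.** Suppose that the profile is valid, $\lambda$ is admissible, and $\nabla^2F$ is $M$-Lipschitz. Let

$$\chi=\min\Big\{\sqrt\ell,\ \sqrt{R/M},\ \ell\sqrt{R/M}\,\max_ip_i\Big\}.$$

With probability one, Algorithm 1 returns a point satisfying (1.2). In expectation it uses

$$O\Big((1+\chi)\Big(n+\frac{\sqrt R\,\Delta}{\epsilon^{3/2}}\Big)\Big)\text{ SO calls}\qquad\text{and}\qquad O\Big(1+\frac{\sqrt M\,\Delta}{\epsilon^{3/2}}\Big)\text{ CSO calls}.$$

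**Remark 4.5.** For optimal $\lambda$ and any positive $M\in[M_0,\mathcal R]$, we have $R=\mathcal R$. The dimension costs at most a factor $O(\sqrt{\log(2d)})$. Taking $M=\mathcal R$ gives $\chi\le1$, so a first-order stationary point costs $O(n+\sqrt{\mathcal R}\,\Delta/\epsilon^{3/2})$ calls with no logarithm. Markov's inequality converts these expectations into fixed budgets with success probability $2/3$.

**Corollary 4.6.** Under Assumption 4.1, suppose that subspaces of overlap at most $\omega$ are given. Take $\rho_i=\rho$, $\lambda_i=1/\omega$ and $M=\omega\rho/n$. Then Algorithm 1 returns an $(\epsilon,\sqrt{\omega\rho\epsilon/n})$-approximate local minimum. Its expected SO count is

$$O\Big(\big(1+\min\{\sqrt\ell,\ \ell n^{-1/4}\}\big)\big(n+n^{1/4}\omega^{1/2}T\big)\Big),$$

and its expected CSO count is $O(1+\sqrt{\omega/n}\,T)$.

*Proof.* We have $M\ge M_0$, $R=\sqrt n\,\omega\rho$, $p_i=1/n$ and $\sqrt{R/M}=n^{3/4}$. Apply Theorem 4.4. ∎

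**Remark 4.7.** For losses $f_i(x)=\ell_i(a_i^\top x)$, one can take $\omega=\|\sum_ia_ia_i^\top/\|a_i\|^2\|$. If the directions are independent and uniform, then $\omega=O(1+n/d)$ with high probability (Vershynin, 2018, Theorem 4.6.1). The SO count becomes

$$\widetilde O\big(n+(n^{1/4}+n^{3/4}/\sqrt d)\,T\big).$$

A regularizer with a $\rho_0$-Lipschitz Hessian can be queried as one further component. Giving it $\lambda_0=1/2$ and halving the other weights yields $\mathcal R=O(\sqrt n\,\omega\rho+\rho_0)$.

We next show that $\mathcal R$ is the right quantity for every profile. The *$k$-fold lift* of a profile on $\mathbb R^{d_0}$ replaces each $V_i$ by $V_i\otimes\mathbb R^k$. It turns each variable into a block of $k$ variables, and changes neither $\mathcal R$ nor the overlap.

**Theorem 4.8.** Fix $\Delta,\epsilon>0$ and a profile on $\mathbb R^{d_0}$ with all $V_i\ne\{0\}$. Let $k$ be sufficiently large. Consider the instances for which the $k$-fold lift is valid and $F(0)-\inf F\le\Delta$. Suppose that a randomized algorithm, which may know the profile, makes at most $Q$ SO calls and finds a point with $\|\nabla F\|\le\epsilon$ with probability at least $2/3$ on each of them. Then

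$$Q=\Omega\Big(n+\frac{\sqrt{\mathcal R}\,\Delta}{\epsilon^{3/2}\log^{5/4}(2n)}\Big).$$

If $\rho_i=\rho$ and $\dim V_i\ge\alpha d_0$ for all $i$, then also $Q=\Omega(n+n^{3/4}\sqrt\alpha\,T)$.

**Remark 4.9.** For an integer $\omega$, take $d_0=\lceil n/\omega\rceil$ and assign at most $\omega$ components to each coordinate axis. The second bound becomes $\Omega(n+n^{1/4}\omega^{1/2}T)$. By Remark 4.5, this is the exact order of the complexity of first-order stationarity under overlap $\omega$. The lower bounds require a large lift. In particular, they do not cover linear models with scalar output.

## 5 Practical Algorithm with Unknown Profile

The analysis uses validity only through the following condition, which can be checked with $O(1)$ calls per component.

**Condition 5.1** (Consistency)**.** Component $i$ is consistent at time $t$ if

$$\|\xi_{i,t}\|\le w_iD_{i,t}\delta_{i,t},\qquad\|X_{i,t}\|\le w_iD_{i,t},\qquad\operatorname{range}(X_{i,t})\subseteq V_i.$$

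We can therefore run Algorithm 1 with a guess and correct the guess when the condition fails. Consider *coordinate profiles*, in which $V_i$ is spanned by the coordinates in a set $S_i\subseteq[d]$.

Start with $\widehat S_i=\emptyset$ and $\widehat\rho_i=Mn^{-3/2}$. In each epoch, use optimal weights for the current guess, and write $\widehat P_i$ for its projectors. One pass at the origin makes $\Phi_i(y)=(\nabla\phi_i(y),\nabla^2\phi_i(y))$ available at one call per point.

After Step 3, check all components at time $t^*$. If one of them, say $i$, is inconsistent, apply the first applicable rule below. Here $y$ ranges over $x_{t^*}$, $x_{t^*-1}$ and $x_{\tau_i(t^*)}$.

- **(a)** If some $\Phi_i(y)$ has a nonzero entry with an index outside $\widehat S_i$, add that index to $\widehat S_i$.
- **(b)** If some $\Phi_i(y)\ne\Phi_i(\widehat P_iy)$, consider the sequence from $y$ to $\widehat P_iy$ that sets one coordinate outside $\widehat S_i$ to zero at a time. Bisect to find consecutive points with different $\Phi_i$. Add the coordinate in which they differ to $\widehat S_i$.
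- **(c)** Otherwise, double $\widehat\rho_i$.

**Theorem 5.2.** Suppose that $\nabla^2F$ is $M$-Lipschitz. Given only $M$, $\Delta$, $\epsilon$ and a starting point, the modified algorithm returns a point satisfying (1.2) with probability one. Let $(\rho_i,S_i)_i$ be any valid coordinate profile, let $\mathcal R$ be its value (3.1), and put

$$\Gamma=\sum_i\Big(|S_i|+\big\lceil\log_2(1+n^{3/2}\rho_i/M)\big\rceil\Big).$$

The expected SO and CSO counts are, respectively,

$$O\Big(\frac{\sqrt{\ell(\mathcal R+M)}\,\Delta}{\epsilon^{3/2}}+\ell n^2\Gamma\Big)\qquad\text{and}\qquad O\Big(\frac{\sqrt M\,\Delta}{\epsilon^{3/2}}+n^2\Gamma\Big).$$

**Remark 5.3.** With $M=\rho$, the algorithm receives no more information than SVR Cubic. It still attains the leading term $\widetilde O(n^{1/4}\omega^{1/2}T)$ whenever each variable occurs in at most $\omega$ components. The additive term is large, so this is a high-accuracy guarantee. We do not claim that the additive term is optimal.

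## 6 Conclusions

The second-order oracle complexity of a non-convex finite sum depends on how the non-quadratic directions of its components overlap. In high dimension, the program (3.1) captures this dependence up to logarithms. Our bounds count oracle calls and exclude the arithmetic and memory needed for projections and stored Hessians. It remains open whether the logarithm in Theorem 4.8 can be removed for all profiles.

## A Proof of the Upper Bounds

The next three lemmas concern a single epoch and are proved in Appendix B. Expectations are conditional on the history before the epoch. We assume that $\nabla^2F$ is $M$-Lipschitz and $\lambda$ is admissible, but the profile need not be valid.

Let $\mathcal C_t$ be the event that all components are consistent at times $0,\dots,t$. Call a point *bad* if it violates (1.2), and put

$$\eta_t=\|v_t-\nabla F(x_t)\|+r\|U_t-\nabla^2F(x_t)\|.$$

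**Lemma A.1.** If $(\rho_i,V_i)$ is valid for $f_i$, then component $i$ is consistent at all times, along any sequence of points.

**Lemma A.2.** For every $t<K$,

$$F(x_{t+1})-F(x_t)\le2r\eta_t-\frac{r\epsilon}{48}\mathbf 1\{x_{t+1}\text{ is bad}\}.$$

**Lemma A.3.** We have $\mathbb E\sum_{t<K}\mathbf 1_{\mathcal C_t}\eta_t\le4K\sigma$. The epoch uses $O((1+\chi)n)$ SO calls in expectation.

### A.1 Proof of Theorem 4.4

Define three events for an epoch:

- $\mathsf V$: some component is inconsistent at time $t^*$;
- $\mathsf D$: $F(x_K)\le F(x_0)-Kr\epsilon/192$;
- $\mathsf S$: the point $x_{t^*+1}$ is not bad.

By Lemma A.3 and Markov's inequality, with probability at least $1/2$, either $\mathcal C_{K-1}$ fails or $\sum_t\eta_t\le8K\sigma$. In the first case, $\mathsf V$ has probability at least $1/K$ over the choice of $t^*$.

In the second case, suppose that at least half of $x_1,\dots,x_K$ are bad. Lemma A.2 gives

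$$F(x_K)-F(x_0)\le Kr(16\sigma-\epsilon/96)=-Kr\epsilon/192,$$

so $\mathsf D$ holds. If fewer than half are bad, $\mathsf S$ has probability at least $1/2$ over $t^*$. Consequently,

$$\tfrac12\le K\,\mathbb P(\mathsf V)+\mathbb P(\mathsf D)+2\,\mathbb P(\mathsf S).\tag{A.1}$$

Over the whole run, $\mathsf S$ occurs at most once. The value $F(\bar x)$ never increases, so the lengths of the epochs in which $\mathsf D$ occurs sum to at most $192\Delta/(r\epsilon)$. For a valid profile, $\mathsf V$ never occurs, by Lemma A.1.

Whether an epoch is started depends only on the earlier history. We may therefore sum (A.1) over the started epochs and take expectations. The number $N_e$ of epochs satisfies

$$\mathbb EN_e\le4+\frac{384\Delta}{Kr\epsilon}=O\Big(1+\frac{\sqrt R\,\Delta}{n\epsilon^{3/2}}\Big),$$

where we used (3.2) and $b/r=\sqrt{R/\sigma}$. In particular, the algorithm terminates almost surely, and Step 4 certifies its output. Lemma A.3 now gives the SO bound. The expected CSO count is $K\,\mathbb EN_e=O(1+\Delta/(r\epsilon))$. ∎

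### A.2 Proof of Theorem 5.2

By Lemma 4.2, $\Phi_i$ depends only on the coordinates in $S_i$, and its nonzero entries have all their indices in $S_i$. Rules (a) and (b) therefore add only elements of $S_i$.

Suppose that rule (c) is used. The function $x\mapsto\phi_i(\widehat P_ix)$ then has the same gradient and Hessian as $\phi_i$ at the three tested points. Quadratic terms do not affect residuals, so this function has the same residuals as $f_i$ at time $t^*$. The pair $(\rho_i,\widehat S_i)$ is valid for it. If $\widehat\rho_i\ge\rho_i$, Lemma A.1 would contradict the observed inconsistency. Hence rule (c) is used only when $\widehat\rho_i<\rho_i$.

It follows that $\mathsf V$ occurs at most $\Gamma$ times. Throughout the run, $\widehat S_i\subseteq S_i$ and $\widehat\rho_i\le2\rho_i+Mn^{-3/2}$.

Let $\lambda$ be optimal for $(\rho_i,S_i)_i$. The weights $(\lambda_i+1/n)/2$ are admissible for every guess and give $\widehat\kappa_i\le4\kappa_i+2Mn^{-3/2}$. Every guess therefore satisfies

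$$\widehat{\mathcal R}^{2/3}\le(4\mathcal R)^{2/3}+(2M)^{2/3},$$

so every epoch has $R=O(\mathcal R+M)$.

Summing (A.1) as before, and using $K\le n$, gives

$$\mathbb EN_e=O\Big(n\Gamma+\frac{\sqrt{\mathcal R+M}\,\Delta}{n\epsilon^{3/2}}\Big).$$

An epoch, including its consistency check, costs $O(\sqrt\ell\,n)$ calls in expectation. A revision costs $O(\ell)$ more. This proves the SO bound.

For the CSO bound, multiply (A.1) by the length of the current epoch before summing. The expected total length is $O(n^2\Gamma+\Delta/(r\epsilon))$. ∎

## B Proof of Technical Lemmas

### B.1 Proof of Lemmas 4.2 and A.1

The range of $\nabla^2\phi_i$ lies in $V_i$. Hence

$$\nabla\phi_i(x)=\int_0^1\nabla^2\phi_i(sx)x\,ds\in V_i.$$

Thus $\phi_i$ and its derivatives are invariant under translations by $V_i^\perp$. Applying the Lipschitz bound at $P_ix$ and $P_iy$ proves the displayed inequality of Lemma 4.2.

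Next, $\pm(\nabla^2F(x)-\nabla^2F(y))\preceq\|x-y\|\sum_iw_iP_i$, so $M_0$ is a Lipschitz constant. Clearly $M_0\le\max_i\rho_i$. For admissible $\lambda$, we also have $M_0=\|\sum_i\kappa_i\lambda_iP_i\|\le\max_i\kappa_i\le\mathcal R_\lambda$.

Lemma A.1 is trivial at refresh times. At other times, let $h=x_t-x_{t-1}$. Every $y$ on the segment $[x_{t-1},x_t]$ satisfies $\|P_i(y-x_{\tau_i(t)})\|\le D_{i,t}$. Taking $y=x_t$ gives the claims about $X_{i,t}$. The claim about $\xi_{i,t}$ follows from

$$\xi_{i,t}=\int_0^1\big[\nabla^2g_i(x_{t-1}+sh)-\nabla^2g_i(x_{\tau_i(t)})\big]P_ih\,ds.\qquad∎$$

### B.2 Proof of Lemma A.2

We drop the index $t$. A global minimizer $h$ of (1.3) satisfies (Nesterov and Polyak, 2006)

$$v+Uh+\tfrac M2\|h\|h=0,\qquad U+\tfrac M2\|h\|I\succeq0.$$

In particular, $\langle v,h\rangle\le0$. For the step $ah$, where $a=\min\{1,r/\|h\|\}$, we obtain

$$\langle v,ah\rangle+\tfrac12\langle Uah,ah\rangle=\big(a-\tfrac{a^2}2\big)\langle v,h\rangle-\tfrac M4a^2\|h\|^3\le-\tfrac M4\|ah\|^3.$$

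Taylor's inequality then gives

$$F(x+ah)-F(x)\le r\eta-\tfrac M{12}\|ah\|^3.$$

Since $Mr^2=\epsilon/4$, this proves the lemma when $\|h\|\ge r$. It also proves it when $\eta\ge\epsilon/48$.

In the remaining case $a=1$, and the optimality conditions give

$$\|\nabla F(x+h)\|\le Mr^2+\eta\le\epsilon,\qquad\lambda_{\min}(\nabla^2F(x+h))\ge-\tfrac32Mr-\eta/r\ge-\sqrt{M\epsilon}.$$

The new point is not bad, so the lemma holds again. ∎

### B.3 Proof of Lemma A.3

**Movement.** Let $E_i=\sum_{t<K}\delta_{i,t}^2$. Steps have length at most $r$, so admissibility gives

$$E_i\le Kr^2,\qquad\sum_i\lambda_iE_i\le Kr^2.\tag{B.1}$$

Each refresh of component $i$ is followed by at most $m_i-1\le1/(bp_i)$ non-refresh times. Applying Cauchy–Schwarz on each such interval yields

$$\sum_tD_{i,t}\delta_{i,t}\le\frac{E_i}{bp_i},\qquad\sum_tD_{i,t}^2\le\frac{E_i}{b^2p_i^2}.\tag{B.2}$$

These inequalities hold on every trajectory. We will also use the identities $w_i=\lambda_iRp_i^{3/2}$ and $Rr^2=b^2\sigma$.

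Let $\mathcal F_t$ be generated by the coins drawn before time $t$. The residuals and probabilities at time $t$, and the event $\mathcal C_t$, are $\mathcal F_t$-measurable.

**Gradient error.** Put $\zeta_{i,s}=\mathbf 1_{\mathcal C_s}(c_{i,s}/q_{i,s}-1)\xi_{i,s}$. On $\mathcal C_s$, the equality $q_{i,s}=0$ forces $\xi_{i,s}=0$. Given $\mathcal F_s$, the vectors $\zeta_{i,s}$ are therefore independent and centered. They vanish when $q_{i,s}=1$, and in all cases

$$\mathbb E\big[\|\zeta_{i,s}\|^2\mid\mathcal F_s\big]\le\sigma\sqrt{p_i}\,w_iD_{i,s}\delta_{i,s}.$$

On $\mathcal C_t$, we have

$$v_t-\nabla F(x_t)=\sum_i\sum_{s=\tau_i(t)+1}^t\zeta_{i,s}.$$

The index set is deterministic and the summands are orthogonal in $L^2$. Each pair $(i,s)$ appears for at most $1/(bp_i)$ values of $t$. By (B.1) and (B.2),

$$\sum_t\mathbb E\,\mathbf 1_{\mathcal C_t}\|v_t-\nabla F(x_t)\|^2\le\mathbb E\sum_i\frac{\sigma\sqrt{p_i}\,w_iE_i}{b^2p_i^2}=\frac{\sigma R}{b^2}\,\mathbb E\sum_i\lambda_iE_i\le K\sigma^2.$$

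By Cauchy–Schwarz, the gradient errors contribute at most $K\sigma$ to the sum in the lemma.

**Hessian error.** Condition on $\mathcal F_t$, assume $\mathcal C_t$, and let $\gamma=\sigma/r$. Dropping the index $t$, consistency gives

$$\pm X_i\preceq\gamma z_i\lambda_iP_i,\qquad X_i^2\preceq\gamma^2z_i^2\lambda_i^2P_i.$$

The terms with $z_i\le1$ are omitted from the estimator, and their sum has norm at most $\gamma$. The terms with $q'_i=1$ cause no error.

Each remaining term contributes $Y_i=(c'_i/q'_i-1)X_i$, where $z_i>1$ and $q'_i=\ell\lambda_iz_i^2$. These matrices are independent and centered, and

$$\|Y_i\|\le\frac\gamma\ell,\qquad\sum_i\mathbb EY_i^2\preceq\frac{\gamma^2}\ell\sum_i\lambda_iP_i\preceq\frac{\gamma^2}\ell I.$$

For independent centered symmetric $d\times d$ matrices with $\|Y_i\|\le a$, the matrix Bernstein inequality (Tropp, 2015, Theorem 6.1.1) states that

$$\mathbb E\Big\|\sum_iY_i\Big\|\le\Big(2\Big\|\sum_i\mathbb EY_i^2\Big\|\log(2d)\Big)^{1/2}+\frac a3\log(2d).$$

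Here the right side is at most $2\gamma$. The Hessian errors thus contribute at most $3Kr\gamma=3K\sigma$. This proves the first claim.

**Cost.** Steps 4 and 5 cost $2n$ calls. If $K=1$, Step 2 costs $n$. Otherwise $b<n$, so $Kb\le2n$. The refreshes cost $\sum_i\lceil K/m_i\rceil\le n+Kb$ calls. Each gradient sample costs two calls, and

$$\sum_{i,t}q_{i,t}\le\sum_i\frac{w_iE_i}{\sigma bp_i^{3/2}}=\frac R{\sigma b}\sum_i\lambda_iE_i\le Kb.$$

For the Hessian samples, (B.2) gives $\sum_tz_{i,t}^2\le b^2p_iE_i/r^2$. Since $q'_{i,t}\le z_{i,t}^2$, we get $\sum_{i,t}q'_{i,t}\le Kb^2$.

For any $u>0$, the bound $q'_{i,t}\le\ell\lambda_iz_{i,t}^2$ shows that the indices with $p_i\le u$ contribute at most $K\ell b^2u$. There are at most $1/u$ other indices, and each contributes at most $K$. Taking $u=1/(b\sqrt\ell)$, and then $u=\max_ip_i$, we conclude that

$$\sum_{i,t}q'_{i,t}\le Kb\min\{b,\ 2\sqrt\ell,\ \ell b\max_ip_i\}=O(\chi n).\qquad∎$$

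## C Proof of the Lower Bound

Theorem 4.8 follows from the next statement.

**Proposition C.1.** In the setting of Theorem 4.8, let $\Sigma\succeq0$ be a $d_0\times d_0$ matrix of trace one. Suppose that $N$ of the components satisfy $w_i\operatorname{tr}(\Sigma P_i)\ge\beta>0$. Then

$$Q=\Omega\big(n+N^{5/4}\sqrt\beta\,\Delta/\epsilon^{3/2}\big).$$

### C.1 Proof of Theorem 4.8

For the second bound, take $\Sigma=I/d_0$, $N=n$ and $\beta=\alpha\rho/n$.

For the first bound, minimize $\sum_i(w_i/\lambda_i)^{2/3}$ over $\lambda>0$ subject to $\sum_i\lambda_iP_i\preceq I$. The constraints $\lambda_i\le1$ are automatic because $V_i\neq\{0\}$. The problem is convex and strictly feasible. At a minimizer there is therefore a multiplier $Z\succeq0$ with

$$\lambda_i\operatorname{tr}(ZP_i)=\tfrac23\kappa_i^{2/3},\qquad\operatorname{tr}Z=\sum_i\lambda_i\operatorname{tr}(ZP_i).$$

Put $\Sigma=Z/\operatorname{tr}Z$ and $p_i=(\kappa_i/\mathcal R)^{2/3}$. Then $\sum_ip_i=1$ and

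$$w_i\operatorname{tr}(\Sigma P_i)=\kappa_ip_i=\mathcal Rp_i^{5/2}.$$

Order the $p_i$ decreasingly. Since $\sum_{j\le n}1/j\le1+\log n$, some $N$ satisfies $Np_N\ge1/(1+\log n)$. Apply Proposition C.1 with $\beta=\mathcal Rp_N^{5/2}$. ∎

### C.2 Proof of Proposition C.1

**Step 1: the term $n$.** Choose an index $i$ and a sign $s$ uniformly, and put $a=\Delta/\epsilon$. Let $g_i(x)=\Delta(x^{(1)}/a-s)^2$, where $x^{(1)}$ is the first coordinate, and let all other components vanish. Every profile is valid for this instance, and its gap is $\Delta$.

An $\epsilon$-stationary point satisfies $|x^{(1)}-sa|\le a/2$, so it identifies $s$. The success probability is thus at most $1/2+Q/(2n)$, which forces $Q\ge n/3$.

**Step 2: a chain.** Label the $N$ given components $1,\dots,N$, and choose unit vectors $e_i\in V_i$. Define

$$\Sigma'=\Sigma+\frac1N\sum_{i\le N}e_ie_i^\top,\qquad s_i=\sqrt{\operatorname{tr}(\Sigma'P_i)},\qquad\alpha_i=\frac{s_i}{\sqrt N}.$$

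Then $\operatorname{tr}\Sigma'=2$, $w_is_i^2\ge\beta$ and $\alpha_i\ge1/N$.

Fix an integer $L\ge1$, and let $\nu=\lceil8\log(10NL^2)\rceil$. Draw $u_1,\dots,u_L$ independently and uniformly from $\{\pm(N\nu)^{-1/2}\}^{N\nu}$. Split the $N\nu$ coordinates into $N$ groups of size $\nu$. Let $u_{j,i}$ equal $u_j$ on group $i$ and zero elsewhere, so that $\|u_{j,i}\|=N^{-1/2}$.

Fix two smooth functions:

- $\Psi(y)$ is a non-increasing function of $\|y\|$. It equals $1$ for $\|y\|\le1/8$ and $0$ for $\|y\|\ge1/4$.
- $\varphi:\mathbb R\to\mathbb R$ satisfies $\varphi(t)=t$ on $[-1,1]$, $0\le\varphi'\le1$, and $\varphi'=0$ outside $[-2,2]$.

Their derivatives of order at most three are bounded by absolute constants.

Let $\mathcal H=(\mathbb R^{N\nu})^L$. For $\theta,y\in\mathcal H$, put $\Psi_0=1$ and $\Psi_j=\Psi(\theta_j-u_j)$, and define

$$G_i(\theta,y)=-\sum_{j=1}^L\Psi_{j-1}\Big[\frac2N+\alpha_i\varphi\Big(\frac{\langle u_{j,i},y_j\rangle}{\alpha_i}\Big)\Big],\qquad G(\theta)=\frac12\|\theta\|^2+\sum_{i\le N}G_i(\theta,\theta).\tag{C.1}$$

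Let $H_j$ be the sum over $i$ of the square brackets at $y=\theta$. Cauchy–Schwarz gives $|H_j-2|\le\|\theta_j\|$. Hence $G(0)\le0$ and $G\ge-5L/2$. We claim that

$$\|\nabla G(\theta)\|\le1/16\quad\Longrightarrow\quad\|\theta_L-u_L\|\le1/8.\tag{C.2}$$

Write $\varphi'_{j,i}=\varphi'(\langle u_{j,i},\theta_j\rangle/\alpha_i)$ and $H_{L+1}=0$. Then

$$\nabla_jG=\theta_j-\Psi_{j-1}\sum_i\varphi'_{j,i}u_{j,i}-H_{j+1}\nabla\Psi(\theta_j-u_j).$$

The middle term has norm at most one. If $\|\theta_j\|>2$, the last term vanishes and $\|\nabla_jG\|>1$. Under the hypothesis of (C.2), we therefore have $\|\theta_j\|\le2$ and $H_j\ge0$ for all $j$.

Suppose that $\Psi_{j-1}=1$. Put $y=\theta_j-u_j$ and $t_i=\langle u_{j,i},y\rangle$. Since $\langle\nabla\Psi(y),y\rangle\le0$,

$$\langle\nabla_jG,y\rangle\ge\|y\|^2+\sum_i(1-\varphi'_{j,i})t_i.$$

A summand is negative only if $t_i<0$ and $|t_i+1/N|>\alpha_i\ge1/N$. In that case $t_i<-2/N$, so $|t_i|\le Nt_i^2/2$. Since $\sum_iNt_i^2\le\|y\|^2$, the right side is at least $\|y\|^2/2$. Thus $\|y\|\le1/8$ and $\Psi_j=1$. Induction on $j$ proves (C.2).

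**Step 3: embedding into the subspaces.** Work in the Euclidean space $\mathcal X=\mathbb R^{d_0\times(d_0+1)}\otimes\mathcal H$, where matrices carry the Frobenius inner product and $P_i$ acts by left multiplication. This is a lift of the profile. Larger lifts are handled by ignoring the extra variables.

Let $\Pi_i$ project $\mathcal H$ onto group $i$ of every block. Put $Y=[\Sigma'^{1/2},0]$ and $Z_i=[0,e_i]$. Define linear maps $J:\mathcal H\to\mathcal X$ and $A_i,B_i:\mathcal X\to\mathcal H$ by

$$J\theta=Y\otimes\theta+\sum_iZ_i\otimes\Pi_i\theta,$$

$$A_i(X\otimes\theta)=\frac{\langle P_iY,X\rangle}{s_i^2}\,\theta,\qquad B_i(X\otimes\theta)=\langle Z_i,X\rangle\,\Pi_i\theta.$$

The matrices $Y$ and $Z_i$ occupy different columns, and $\|P_iY\|_F=s_i$. It follows that

$$J^\top J=3I,\quad A_iJ=I,\quad B_iJ=\Pi_i,\quad\|A_i\|=1/s_i,\quad\|B_i\|=1.$$

Both $A_ix$ and $B_ix$ depend only on $P_ix$.

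Write $x=J\theta+x^\perp$, where $x^\perp$ is orthogonal to the range of $J$. Define

$$\widetilde G_i(x)=G_i(A_ix,B_ix),\qquad\widetilde G(x)=\sum_i\widetilde G_i(x)+\frac16\|x\|^2+\frac\Lambda2\|x^\perp\|^2.$$

Then $\widetilde G(J\theta)=G(\theta)$. The gradient and Hessian of $\sum_i\widetilde G_i$ are bounded by a finite constant $C_*$, uniformly over the signs. Consequently,

$$\widetilde G\ge-\frac52L-\frac{C_*^2}{2\Lambda}.$$

Suppose that $\|\nabla\widetilde G(x)\|\le1/64$. The part of this gradient orthogonal to the range of $J$ gives $\|x^\perp\|\le(1+C_*)/\Lambda$. Applying $J^\top$ gives $\|\nabla G(\theta)\|\le\sqrt3\,(1/64+C_*\|x^\perp\|)$. By (C.2), we can fix $\Lambda$, independently of the signs, so that $\widetilde G(0)-\inf\widetilde G\le3L$ and

$$\|\nabla\widetilde G(x)\|\le1/64\quad\Longrightarrow\quad\|(J^\top x/3)_L-u_L\|\le1/8.\tag{C.3}$$

**Step 4: smoothness and scaling.** For a direction $h\in\mathcal X$, let $t_j=s_i\|(A_ih)_{j-1}\|+\|(B_ih)_j\|$, omitting the first term when $j=1$. Then $\sum_jt_j^2\le4\|h\|^2$.

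In the $j$-th term of $\widetilde G_i$, the arguments of $\Psi$ and $\varphi$ move at speed at most $t_j/s_i$ along $h$. Since $2/N\le2\alpha_i$, the third directional derivative of that term is $O(\alpha_it_j^3/s_i^3)$. Summing over $j$, and using $\sum_jt_j^3\le8\|h\|^3$, shows that $\nabla^2\widetilde G_i$ is Lipschitz with constant

$$\frac{C_3}{s_i^2\sqrt N}\le\frac{C_3w_i}{\beta\sqrt N},$$

where $C_3$ is absolute. Now set

$$\mu=\Big(\frac{64C_3\epsilon}{\beta\sqrt N}\Big)^{1/2},\qquad L=\Big\lfloor\frac\Delta{192\epsilon\mu}\Big\rfloor.$$

If $L=0$, the claimed bound is $O(n)$ and Step 1 suffices. Otherwise let $F(x)=64\epsilon\mu\,\widetilde G(x/\mu)$. Its components are $g_i(x)=64\epsilon\mu\,\widetilde G_i(x/\mu)$ for $i\le N$ and zero for $i>N$, with the quadratic part of $F$ added to $g_1$. The lifted profile is valid, and the gap is at most $\Delta$.

**Step 5: information.** Let $N_0=\lceil N/2\rceil$, and suppose that $Q<LN_0$. Fix the internal randomness of the algorithm. Ignore calls to zero components, and regard the output as one final call. Divide the calls into consecutive phases of length $N_0$. There are at most $L$ phases.

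The *view* of a call $(i,x)$ is $\theta=A_ix/\mu$. The view of the output $x$ is $\theta=J^\top x/(3\mu)$. A call in phase $j$ is *early* if $\|\theta_{j'}-u_{j'}\|<1/4$ for some $j'\ge j$.

Consider an auxiliary oracle that, in phase $j$, keeps only the first $j$ terms of $G_i$ in (C.1). Its answer for component $i$ is determined by $u_1,\dots,u_{j-1}$ and $u_{j,i}$. Reveal these vectors along with the answer. On a call that is not early, the omitted terms and their derivatives vanish. The auxiliary and true runs therefore agree until the first early call.

In the auxiliary run, consider a call in phase $j$ and any $j'\ge j$. Before this call, fewer than $N/2$ groups of $u_{j'}$ have been revealed. The remaining $m\ge N\nu/2$ signs are uniform and independent of the view.

Each disagreement with the corresponding sign of $\theta_{j'}$, counting zero as positive, adds at least $1/(N\nu)$ to $\|\theta_{j'}-u_{j'}\|^2$. A distance below $1/4$ thus requires fewer than $N\nu/16\le m/8$ disagreements. By Hoeffding's inequality, this has probability at most $e^{-9m/32}\le e^{-\nu/8}$.

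A union bound shows that an early call occurs with probability at most $NL^2e^{-\nu/8}\le1/10$. If none occurs, the output has $\|\theta_L-u_L\|\ge1/4$, and (C.3) gives $\|\nabla F\|>\epsilon$. Averaging over the internal randomness contradicts the success probability $2/3$. Therefore

$$Q\ge\frac{LN}2\ge\frac{N\Delta}{768\,\epsilon\mu}=\Omega\big(N^{5/4}\sqrt\beta\,\Delta/\epsilon^{3/2}\big).$$

Together with Step 1, this proves the proposition. ∎
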